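\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\hybrid}{\ensuremath{\mathsf{Hybrid}}}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TQ}{\mathcal{TQ}}
\newcommand{\NQ}{\mathcal{NQ}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\E}{\mathbf{E}}

\title{Universally Optimal $(k,\ell)$-Routing for All Bandwidths\\ in the HYBRID Distributed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\hybrid(\lambda,\gamma)$ model, every edge of an $n$-node graph carries $\lambda$ words per round, and every node may exchange $\gamma$ further words with arbitrary nodes. Both \congest{} and the standard \hybrid{} model belong to this family. In \emph{$(k,\ell)$-routing}, each of $k$ sources has a separate message for each of $\ell$ targets. Chang, Hecht, Leitersdorf, and Schneider gave a universally optimal algorithm for this problem when $\lambda=\infty$, at least one of the two sets is random, and their sizes are restricted.

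We remove all three conditions. For all $\lambda$ and $\gamma$, every graph, and all source and target sets, our algorithm takes $\tO(\OPT)$ rounds, even if different pairs have different positive numbers of messages. Here $\OPT$ is the time of the best algorithm that knows the graph and the endpoints of all messages, and may use network coding. In particular, a round of the congested clique can be simulated on a \congest{} network of unknown topology within a polylogarithmic factor of the best possible time.

For an \emph{arbitrary} set of point-to-point messages, we obtain $\tO(\OPT+n^{\delta}/(\lambda+\gamma))$ rounds for every constant $\delta>0$. This is universally optimal on all instances when $\lambda+\gamma\ge n^{\Omega(1)}$, which includes standard \hybrid, and on all \congest{} instances with $\OPT\ge n^{\Omega(1)}$.

The algorithms are randomized. They assume that there are polynomially many messages, that each target knows how many to expect, and, if $\gamma>0$, that the identifiers are $0,\dots,n-1$. Time is counted until the last message arrives.
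\end{abstract}

\section{Introduction}

Many networks offer two channels. Devices talk to their neighbors over fast direct links, and they reach everyone else through a slower shared infrastructure. The \hybrid{} model \cite{AHK20} describes such networks, and its two bandwidth parameters cover most classical distributed models as special cases. The most basic service of any such network is \emph{unicast}: many nodes hold messages, each addressed to one other node, and all must be delivered quickly.

How quickly this can be done depends on the topology and on where the endpoints lie. Following Garay, Kutten, and Peleg \cite{GKP98}, one asks for a \emph{universally optimal} algorithm, which on every network is nearly as fast as an algorithm designed for that network. Chang, Hecht, Leitersdorf, and Schneider \cite{CHLS24} gave the first such algorithms in \hybrid. Their broadcast result is complete for unlimited local bandwidth. Their unicast result also needs unlimited local bandwidth, and it further requires randomly placed sources or targets and bounds on their numbers.

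With limited bandwidth, a node cannot learn its surroundings by flooding, so good routes must be found in a graph that nobody knows. For broadcast in \congest, this was recently achieved with a polylogarithmic loss \cite{UOB26}. That work asks for which other tasks knowledge of the topology is worth equally little. Unicast has an additional difficulty. In a broadcast, any informed node can serve any other, whereas in unicast each message is its own commodity and must find one particular node. The best general bound we know of in \congest{} is $\poly(\OPT)\cdot n^{o(1)}$ \cite{HRG22}. This leads to the question studied here.

\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Can point-to-point messages be delivered within a polylogarithmic factor of the optimum, for every topology, every placement of the endpoints, and every bandwidth, without knowing the topology?}
\end{minipage}
\end{center}

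\subsection{Our Contribution}

We answer yes for $(k,\ell)$-routing, and yes up to a small additive term for arbitrary unicast. Table~\ref{tab:results} compares the results with earlier work. They are randomized and use the assumptions of Sections~\ref{sec:models} and~\ref{sec:problems}; the main one is that a target knows how many messages it will receive.

\paragraph{Universally optimal $(k,\ell)$-routing.} Call an instance \emph{complete} if every source has at least one message for every target. The numbers of messages may otherwise be arbitrary. We solve complete instances in $\tO(\OPT)$ rounds in every $\hybrid(\lambda,\gamma)$ model, including \congest.

\paragraph{Arbitrary unicast.} Any instance is solved in $\tO(\OPT+n^\delta/(\lambda+\gamma))$ rounds, for every constant $\delta>0$. In standard \hybrid{} the additive term vanishes. In \congest{} the bound is $\tO(\OPT+n^\delta)$.

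\paragraph{A parameter for unicast.} Both bounds go through a combinatorial parameter, the \emph{transport quality} $\TQ$. It only asks whether every subset of the messages can be moved to the targets of that subset, regardless of which message reaches which target. We show that $\TQ=O(\OPT)$, and our algorithms use nothing else about the instance.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
reference & instances & model & rounds\\
\midrule
\cite{CHLS24} & $(k,\ell)$-routing, random side, size limits & $\lambda=\infty$ & $\tO(\max\{\NQ_k,\NQ_\ell\})$\\
\cite{GL18} & load at most the degree, on expanders & \congest & $2^{O(\sqrt{\log n})}$\\
\cite{HRG22} & arbitrary & \congest & $\poly(\OPT)\cdot n^{o(1)}$\\
\midrule
Theorem~\ref{thm:complete} & complete, any sources and targets & all $\lambda,\gamma$ & $\tO(\OPT)$\\
Theorem~\ref{thm:general} & arbitrary & all $\lambda,\gamma$ & $\tO(\OPT+n^\delta/(\lambda+\gamma))$\\
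\bottomrule
\end{tabular}
\caption{Unicast with unknown topology. $\NQ_k$ is the neighborhood quality of \cite{CHLS24}.}
\label{tab:results}
\end{table}

\subsection{Notations}

The local graph $G=(V,E)$ is undirected and connected, with $n\ge2$ nodes. The notation $\tO(\cdot)$ hides powers of $\log n$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. We write $x=e^{\pm\varepsilon}y$ for $e^{-\varepsilon}y\le x\le e^{\varepsilon}y$. We use Chernoff bounds for sums of independent indicators, and union bounds over polynomially many events. We also use that a variable $X\in[0,N]$ with $\E X\ge cN$ is at least $cN/2$ with probability at least $c/2$.

\subsection{Models}\label{sec:models}

A \emph{word} has $W=\Theta(\log n)$ bits, where $W\ge\log n$. Let $\lambda,\gamma\in\{0,1,2,\dots,\infty\}$, not both zero. In a synchronous round of $\hybrid(\lambda,\gamma)$, nodes compute without restriction and then communicate in two ways.
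\begin{description}
\item[Local communication:] each edge of $G$ carries up to $\lambda$ words in each direction.
\item[Global communication:] each node sends up to $\gamma$ words to nodes of its choice. The algorithm must ensure that each node receives at most $\gamma$ such words.
\end{description}
Thus \congest{} is $\hybrid(1,0)$, and standard \hybrid{} is $\hybrid(\infty,O(\log n))$. We count words where \cite{CHLS24} counts bits, which affects only logarithmic factors.

Nodes know $n$, $\lambda$, $\gamma$, and their incident edges, and they have private random bits. If $\gamma>0$, the identifiers are $0,\dots,n-1$. If $\gamma=0$, they are arbitrary distinct words.

\subsection{Problems}\label{sec:problems}

\begin{definition}[Unicast]
An instance is a set $\cM$ of at most $U$ one-word messages, where $U=n^{O(1)}$ is known and $U\ge n$. Each message is held by its \emph{source}, which knows the identifier of its \emph{target}. Each node knows the number of messages addressed to it. Every message must reach its target.

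Let $S$ and $T$ be the sets of sources and targets, with $k=|S|$ and $\ell=|T|$. The instance is \emph{complete} if each pair in $S\times T$ has at least one message. The case of exactly one message per pair is \emph{$(k,\ell)$-routing}.
\end{definition}

For $(k,\ell)$-routing, the assumption on the targets just says that they know $k$. We count rounds until the last message arrives. Each target recognizes when it is done. A convergecast then lets all nodes halt after $\tO(1)$ more rounds if $\gamma>0$, and after a number of rounds proportional to the diameter if $\gamma=0$.

\paragraph{Universal optimality.} Fix $G$, the identifiers, and the source and target of every message, and give all this to all nodes. Let $\OPT\ge1$ be the least number of rounds in which some algorithm with this knowledge delivers all messages with probability at least $2/3$, whatever their contents. That algorithm may encode and combine messages arbitrarily. An algorithm without this knowledge is \emph{universally optimal} if it takes $\tO(\OPT)$ rounds. This is the notion of \cite{HWZ21,CHLS24}, with only the message contents hidden from the competitor.

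\subsection{Further Related Work}

Kuhn and Schneider \cite{KS20} gave existentially optimal routing in \hybrid{} for well-spread endpoints. When the topology is known, polylogarithmic optimality follows from hop-constrained oblivious routing \cite{GHZ21}, packet scheduling \cite{LMR94}, and the bound of Haeupler, Wajc, and Zuzic on the advantage of network coding \cite{HWZ20}. The latter also compares a unicast instance with suitable subsets of its pairs, as transport quality does.

Universally optimal broadcast in \congest{} was developed in \cite{Gha15,CCD24,EGP26} and settled in \cite{UOB26}. The last paper computes short paths by optimizing a pseudoflow with Sherman's regularizer \cite{She17}. Our Lemma~\ref{lem:flow} rests on that idea. We prove it in full, in the form we need. Earlier algorithms for flows along paths of length $\tau$ took a number of rounds that is a large power of $\tau$ \cite{HHS23}.

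Section~\ref{sec:dense} uses a variant of the cut-matching game of Khandekar, Rao, and Vazirani \cite{KRV09}. The entropy potential is from \cite{KKOV07}, and it was combined with clustering in \cite{HHG25}. Our routing inside expanders adapts the hierarchy of Ghaffari, Kuhn, and Su \cite{GKS17,GL18}. Chang and Saranurak \cite{CS19} observed that this hierarchy permits polylogarithmic routing after $n^\delta$ rounds of preprocessing.

\subsection{Roadmap}

Section~\ref{sec:overview} states the results and outlines the proofs. Section~\ref{sec:tq} defines transport quality, and Section~\ref{sec:tools} collects basic tools. Section~\ref{sec:dense} contains the central routine. Sections~\ref{sec:complete} and~\ref{sec:general} derive the two algorithms, and Section~\ref{sec:lb} proves the lower bound.

\section{Technical Overview}\label{sec:overview}

All statements refer to the model and problem of Sections~\ref{sec:models} and~\ref{sec:problems}, and hold for all $\lambda,\gamma$ and all $G$.

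\begin{theorem}[Complete instances]\label{thm:complete}
There is an algorithm that solves every complete instance w.h.p.\ in $\tO(\TQ)$ rounds.
\end{theorem}

\begin{theorem}[Arbitrary instances]\label{thm:general}
For every constant $\delta\in(0,1]$, there is an algorithm that solves every instance w.h.p.\ in $\tO(\TQ+n^\delta/(\lambda+\gamma))$ rounds. The hidden power of $\log n$ depends on $\delta$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Every instance satisfies $\OPT\ge\TQ/8$.
\end{theorem}

\begin{corollary}
Unicast has a universally optimal algorithm in each of the following settings, where $\delta>0$ is any constant.
\begin{enumerate}
\item Complete instances, for all $\lambda$ and $\gamma$.
\item All instances, if $\lambda+\gamma\ge n^\delta$.
\item Instances with $\OPT\ge n^\delta$, for all $\lambda$ and $\gamma$.
\end{enumerate}
\end{corollary}

\paragraph{Application.} A round of the congested clique, among nodes that know each other's identifiers, is a complete instance with $S=T=V$. Theorems~\ref{thm:complete} and~\ref{thm:lb} therefore give a universally optimal simulation of such a round on every network.

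\paragraph{From many commodities to one.} Each source creates a token for each message, and each target creates a token called a \emph{receipt} for each message it expects. It suffices to bring messages together with matching receipts. We build a virtual graph on the tokens and decompose it into expanders. If many messages lie in a different expander from their receipts, we color the expanders red and blue at random. By the definition of $\TQ$, there is then a large flow along short paths from red tokens to blue ones. This flow has a single commodity, so it can be computed in $\tO(\TQ)$ rounds, and its paths become new virtual edges. An entropy argument shows that this can happen only $O(\log n)$ times.

Every virtual edge is embedded directly in the network. The losses in congestion and length therefore add up and do not multiply.

\paragraph{Routing inside the expanders.} One virtual round costs $\tO(\TQ)$ real rounds. Known expander routing would thus cost a superpolylogarithmic factor, even if its $n^\delta$ preprocessing were used. We avoid this when the tokens are \emph{dense}, meaning that they sit on $h$ nodes with about $h^\delta$ tokens per node. A node then has enough virtual edges to run all the preprocessing in parallel.

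\paragraph{Keeping the tokens dense.} One pass delivers only a constant fraction of the messages, and the remainder may be sparse even if the original instance was not. So before each pass we regroup the pending tokens. In a complete instance, the original messages certify that the network has room for this. In general we regroup along shallow trees, which costs the additive term. Messages between distant nodes escape these trees. We show that they can be served by the global network alone.

\paragraph{What remains open.} We do not remove the additive term for arbitrary instances when both the bandwidth and $\OPT$ are subpolynomial. In \congest, doing so would give polylogarithmic permutation routing on constant-degree expanders, where the best bound we know of is $2^{O(\sqrt{\log n})}$ \cite{GL18}.

\section{The Parameter Transport Quality}\label{sec:tq}

In the following definition and in all algorithms, we replace $\lambda$ and $\gamma$ by $\min\{\lambda,U\}$ and $\min\{\gamma,U\}$. Since $U\ge n$, this changes the additive term of Theorem~\ref{thm:general} by at most one. The quantity $\OPT$ always refers to the original bandwidths.

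A \emph{local step} follows an edge of $G$, and a \emph{global step} joins any two nodes.

\begin{definition}[Transport quality]\label{def:tq}
A set $Z\subseteq\cM$ is \emph{$t$-transportable} if there are $|Z|$ walks with the following properties.
\begin{enumerate}
\item The multiset of their first nodes is the multiset of sources of $Z$, and the multiset of their last nodes is the multiset of targets of $Z$.
\item Each walk has at most $t$ steps.
\item Each edge of $G$ is used by at most $\lambda t$ local steps, and each node is an endpoint of at most $\gamma t$ global steps.
\end{enumerate}
The \emph{transport quality} $\TQ$ is the least integer $t\ge1$ such that every $Z\subseteq\cM$ is $t$-transportable.
\end{definition}

A walk need not join the source of a message to the target of the same message. Clearly $\TQ\le n^{O(1)}$.

\subsection{The Combined Network}

Let $\cN$ be the following network with edge capacities $c_e$. If $\lambda>0$, it contains the edges of $G$ with capacity $\lambda$. If $\gamma>0$, it also contains the \emph{overlay}, which joins any two nodes whose identifiers differ in one bit, with capacity $\gamma$. The nodes with identifiers below $2^{\lfloor\log n\rfloor}$ form a hypercube, and every other node is adjacent to its own twin in this hypercube.

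In a round of $\cN$, each edge $e$ carries $c_e$ items of $O(1)$ words in each direction. Such a round is simulated in $O(\log n)$ rounds of $\hybrid(\lambda,\gamma)$ by treating the bit positions in turn. Our algorithms run on $\cN$.

A \emph{flow} is a nonnegative combination of walks in $\cN$, and its \emph{value} is the sum of the coefficients. It has \emph{quality} $\tau$ if each walk has at most $\tau$ edges and the total load on each edge $e$ is at most $\tau c_e$. Reversing a flow preserves its quality. If one flow ends where another starts, with equal amounts at each node, they can be concatenated, and their qualities add.

\begin{lemma}\label{lem:witness}
There is an integer $\tau_0=O(\TQ\log n)$, with $\tau_0\ge\TQ\log n$, such that every $Z\subseteq\cM$ has a flow of quality $\tau_0$ in which one unit starts at the source, and one unit ends at the target, of each message of $Z$.
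\end{lemma}
\begin{proof}
Take the walks of Definition~\ref{def:tq}. Replace each global step by Valiant's route \cite{Val82}: enter the hypercube, fix bits in order to reach a uniformly random node, fix bits again, and leave the hypercube. This has length $O(\log n)$. Each node is an endpoint of at most $\gamma\TQ$ global steps, so the expected load on each overlay edge is $O(\gamma\TQ)$. The expectation of the resulting flow is the required flow.
\end{proof}

\subsection{Tokens and Phases}

A \emph{token} is a named item of $O(1)$ words. Nodes record every token they forward. If tokens have moved during $t$ rounds, new data can later be sent along the same paths, in either direction, in $t$ rounds by replaying or mirroring the record. We call this \emph{retracing}. The recorded paths form a flow of quality $2t$.

The algorithms work in \emph{phases}. At the start of a phase, each pending message is a token at its source. Each target creates one \emph{receipt}, a token bearing its identifier, for each message still missing. For the analysis only, fix a bijection that assigns to each pending message a receipt of its target. A message with its assigned receipt is a \emph{pair}.

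A message is delivered when it is handed to \emph{any} receipt of its target, since it can then retrace that receipt's path. At the end of the phase, acknowledgments retrace the paths of the delivered messages. Subroutines work on separate copies of the tokens, and targets discard duplicates.

Every subroutine has a fixed time budget, and tokens that exceed a capacity or a budget are dropped. Running a subroutine with a wrong parameter therefore only wastes time. In particular, when a parameter is an unknown power of two in a polynomial range, we may try all values at the cost of a factor $O(\log n)$.

\begin{lemma}\label{lem:phases}
Suppose that a phase with parameter $\tau$ takes $\tO(\tau)$ rounds. Suppose that for $\tau\ge\tau^*$ it delivers a constant fraction of any set of pending messages with constant probability. Then the instance is solved w.h.p.\ in $\tO(\tau^*)$ rounds, without knowledge of $\tau^*$.
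\end{lemma}
\begin{proof}
For $\tau=1,2,4,\dots$, declare all messages pending and run $O(\log n)$ phases. Once $\tau\ge\tau^*$, each phase reduces the expected number of pending messages by a constant factor. Markov's inequality finishes the proof.
\end{proof}

\section{Basic Tools}\label{sec:tools}

\subsection{Moving Tokens Along Short Paths}

\begin{lemma}[Single-commodity flow]\label{lem:flow}
Let each node $v$ hold $\mathrm{sup}(v)$ tokens and have an integer capacity $\mathrm{cap}(v)$. Let these numbers and the known integer $\tau$ be polynomially bounded. In $O(\tau\log^2n)$ rounds of $\cN$, one can move tokens so that each node $v$ accepts at most $\mathrm{cap}(v)$ of them, with the following guarantee.

If there is a flow of quality $\tau$ and value $\Phi\ge1$ in which at most $\mathrm{sup}(v)$ starts and at most $\mathrm{cap}(v)$ ends at each $v$, then the expected number of accepted tokens is at least $\Phi/5$.
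\end{lemma}

Tokens that are not accepted retrace their paths and count as unmoved.

\begin{proof}
\emph{A relaxation.} Introduce a variable $f_a\in[0,\tau c_e]$ for each direction $a$ of each edge $e$. For each node introduce $\sigma_v\in[0,\mathrm{sup}(v)]$ and $\theta_v\in[0,\mathrm{cap}(v)]$. Omit variables whose range is $\{0\}$, and collect the rest in a vector $x\in\mathcal X=\prod_a[0,u_a]$. Put
\[
\mathrm{in}(v)=\sigma_v+\sum_{a\text{ into }v}f_a,\qquad
\mathrm{out}(v)=\theta_v+\sum_{a\text{ out of }v}f_a,\qquad
(Ax)_v=\mathrm{in}(v)-\mathrm{out}(v).
\]
Write $v\in a$ if $A_{va}\ne0$. Each column of $A$ has at most two nonzero entries, and they are $\pm1$. Define
\[
\langle q,x\rangle=\frac1{4\tau}\sum_af_a-\sum_v\theta_v,\qquad F(x)=\langle q,x\rangle+\|Ax\|_1 .
\]
The assumed flow gives $x^*\in\mathcal X$ with $Ax^*=0$, $\langle q,x^*\rangle\le-3\Phi/4$, and $\|x^*\|_1\le3\tau\Phi$. We first compute $\bar x\in\mathcal X$ with $F(\bar x)\le-\Phi/2$.

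\emph{The iteration.} For $z=(x,\pi)\in\mathcal X\times[-1,1]^V$, let
\[
g(z)=(q+A^{\top}\pi,\;-Ax),\qquad
r(z)=\sum_ax_a\Big(\sum_{v\in a}\pi_v^2+18\ln\frac{x_a}{\xi}-18\Big).
\]
Here $\xi=n^{-O(1)}$ is small enough that $r\ge-1$; each summand is at least $-18\xi$. The second derivative of the $a$-th summand in direction $(\dot x,\dot\pi)$ is
\[
\frac{18\dot x_a^2}{x_a}+\sum_{v\in a}\big(4\pi_v\dot x_a\dot\pi_v+2x_a\dot\pi_v^2\big)\ge\frac{(18-4)\dot x_a^2}{x_a},
\]
so $r$ is convex. Also $r(x^*,\pi)=O(\tau\Phi\log n)$ for every $\pi$.

Let $L_i(z)=r(z)+\sum_{j\le i}\langle g(z_j),z\rangle$. We will compute points $z_1,\dots,z_I$ with $L_i(z_i)\le\min L_i+1/I$. Then, as in the be-the-leader argument \cite{KV05},
\[
\min L_i\ge L_i(z_i)-1/I\ge\min L_{i-1}+\langle g(z_i),z_i\rangle-1/I .
\]
Summing gives $\sum_i\langle g(z_i),z_i-z\rangle\le r(z)+2$ for every $z$. Let $\bar x$ be the average of the $x$-parts of the $z_i$, and take $z=(x^*,\operatorname{sign}(A\bar x))$. Since $Ax^*=0$, the left side equals $I\cdot(F(\bar x)-\langle q,x^*\rangle)$. So $I=\Theta(\tau\log n)$ gives $F(\bar x)\le-\Phi/2$.

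\emph{Computing $z_i$.} The function $L_i$ itself depends on $z_i$, so we solve a fixed-point problem. Let $s=\sum_{j<i}g(z_j)$. For a candidate $\pi$, define
\[
x_a(\pi)=\min\Big\{u_a,\ \xi\exp\Big(-\tfrac1{18}\big(s_a+q_a+(A^\top\pi)_a+\textstyle\sum_{v\in a}\pi_v^2\big)\Big)\Big\},
\]
\[
d_v=\sum_{a\ni v}x_a(\pi)>0,\qquad y_v=\frac{(Ax(\pi))_v-s_v}{2d_v},
\]
and let $\Gamma(\pi)_v$ be the point of $[-1,1]$ nearest to $y_v$.

Move $\pi$ along a segment at unit speed in the maximum norm. Each $\ln x_a$ changes at rate at most $6/18$. Hence $y_v$ changes at rate at most $(\frac12+|y_v|)/3$, which is at most $\frac12$ while $|y_v|\le1$. So $\Gamma$ is a $\frac12$-contraction.

One evaluation of $\Gamma$ only requires neighbors to exchange their values of $\pi$, because both ends of an edge can maintain $s_a$ and $x_a$ from these values. We round each value to $O(\log n)$ bits. For any fixed $\zeta=n^{-O(1)}$, after $O(\log n)$ evaluations we have $\|\pi-\Gamma(\pi)\|_\infty\le\zeta$. Set $z_i=(x(\pi),\pi)$.

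At $z_i$, the $x$-coordinates satisfy the first-order optimality conditions of $L_i$ exactly. The derivative in $\pi_v$ is $2d_v(\pi_v-y_v)$. For $\Gamma_v=\Gamma(\pi)_v$ and any $\pi'_v\in[-1,1]$, we have $(\Gamma_v-y_v)(\Gamma_v-\pi'_v)\le0$, and hence
\[
(\pi_v-y_v)(\pi_v-\pi'_v)\le(\pi_v-\Gamma_v)(\pi_v-\pi'_v)+(\Gamma_v-y_v)(\pi_v-\Gamma_v)\le(3+|y_v|)\zeta .
\]
Both $d_v$ and $d_v|y_v|$ are polynomially bounded. By convexity, $L_i(z_i)-\min L_i\le\zeta n^{O(1)}\le1/I$ for small enough $\zeta$.

\emph{Rounding.} From now on $f,\sigma,\theta$ denote the coordinates of $\bar x$. Let $m_v=\max\{\mathrm{in}(v),\mathrm{out}(v)\}$. Each token at $v$ starts a random walk independently with probability $\sigma_v/\mathrm{sup}(v)$. A token visiting $v$ takes the outgoing arc $a$ with probability $f_a/m_v$, stops with probability $\theta_v/m_v$, and is otherwise lost.

By induction on the number of steps, the expected number of visits to $v$ is at most $\mathrm{in}(v)$. So in expectation, arc $a$ is used at most $f_a$ times, at most $\theta_v$ tokens stop at $v$, and at most $\sum_v(Ax)_v^+$ tokens are lost, where $x=\bar x$. Since $\sum_v\sigma_v-\sum_v\theta_v=\sum_v(Ax)_v$, the expected number that stop is at least $\sum_v\theta_v-\|Ax\|_1$. In expectation at most $\sum_af_a/(4\tau)$ tokens take more than $4\tau$ steps, and we abandon them. The expected number that stop within $4\tau$ steps is thus at least $-F(\bar x)\ge\Phi/2$.

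Let $X$ of these stop at $v$, and write $b=\mathrm{cap}(v)\ge1$. Then $X$ is a sum of independent indicators with mean $\mu\le b$, so $\E[X(X-1)]\le\mu^2$. For integers we have $\min\{X,b\}\ge X-X(X-1)/(2b)$. Hence $v$ accepts at least $\mu/2$ tokens in expectation, and the total is at least $\Phi/4$.

Finally, delay each walk by an independent uniform number of steps in $\{1,\dots,\tau\}$. At any step, the load of an arc is a sum of independent indicators with mean at most $f_a/\tau\le c_e$. So $O(\log n)$ rounds per step suffice w.h.p. The failure event reduces the expected number of accepted tokens by at most $1/20\le\Phi/20$.
\end{proof}

\subsection{Pairing and Clustering}

To \emph{pair} a collection of tokens means the following. For each target with $x$ messages and $y$ receipts in the collection, $\min\{x,y\}$ of the messages are handed to distinct receipts.

\begin{lemma}[Pairing on a hypercube]\label{lem:pair}
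Let the processors of a $j$-dimensional hypercube hold at most $w$ tokens each. Suppose that in one step, every processor can exchange $w$ tokens with its neighbor in a common dimension. Then the tokens can be paired in $O(j^2)$ steps.
\end{lemma}
\begin{proof}
Pad each processor to $w$ tokens. Sort by (target, type) with Batcher's network \cite{Bat68}, where a comparator merges two blocks and splits the result. A segmented prefix sum gives each token its rank among those with the same target and type. Sort again by (target, rank, type). A message and a receipt with equal target and rank are now consecutive. One more prefix computation passes the last token of each processor to the next.
\end{proof}

We use two known decompositions.

\begin{lemma}[\cite{MPX13,MPVX15}]\label{lem:mpx}
For any $r\ge1$, in $O(r\log n)$ rounds of \congest{} one can partition a graph into clusters, each spanned by a rooted tree of depth $O(r\log n)$. For each node, the ball of radius $r$ around it lies in one cluster with probability at least $1/2$.
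\end{lemma}

\begin{lemma}[\cite{CS20}]\label{lem:exp}
For any $\varepsilon\in(0,1)$, in $\poly(1/\varepsilon,\log n)$ rounds of \congest{} one can w.h.p.\ partition an $n$-node graph into clusters such that at most an $\varepsilon$ fraction of the edges join different clusters. Each cluster is a single node or induces a graph of conductance at least $1/\poly(1/\varepsilon,\log n)$.
\end{lemma}

We apply Lemma~\ref{lem:exp} to virtual graphs of at most polynomial size. Imagining extra isolated vertices mak􏿽es the size a known polynomial in $n$.

\section{Delivering Densely Placed Messages}\label{sec:dense}

In this section $d\ge1$ is a constant integer, and hidden constants may depend on it.

\subsection{Pairing Inside an Expander}

\begin{lemma}\label{lem:cluster}
Let $C$ be a graph of polynomial size, maximum degree $O(\log n)$, and conductance $1/\poly\log n$, with one token at each vertex. Suppose that at least a quarter of its vertices are divided into \emph{blocks} of $b$ vertices each, and that communication within a block is free. If the number of blocks is $O((b\log n)^d)$, then the tokens can be paired w.h.p.\ in $\tO(1)$ rounds of \congest{} on $C$.
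\end{lemma}

\begin{proof}
The graph has polylogarithmic diameter, so the blocks can be counted and numbered. Let $\beta$ be the largest power of two such that there are at least $\beta^d$ blocks. Then $\beta=O(b\log n)$. Call the first $\beta^d$ blocks \emph{processors}. They contain at least a $2^{-d-2}$ fraction of the vertices. Name them by strings of $d$ digits in base $\beta$, and let $P_\alpha$ be the set of processors whose name starts with $\alpha$. Let $\eta=2^{-d-1}$, and let $w=\Theta(b\log^2n)$ with a sufficiently large constant.

\emph{Scattering.} Let $\Delta=O(\log n)$ bound the degree. Consider the lazy walk that takes each incident edge with probability $1/(2\Delta)$. Its stationary distribution is uniform. By Cheeger's inequality, after $\tO(1)$ steps its distribution is pointwise within a factor $e^{\pm\eta/2}$ of uniform. To \emph{scatter} a token, repeat such walks until one ends in a processor. W.h.p.\ this takes $O(\log n)$ walks, and each processor is reached with probability $e^{\pm\eta}\beta^{-d}$.

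If $\tO(1)$ tokens start at each vertex, then the expected number at any vertex at any step is $\tO(1)$, since the walk is doubly stochastic. So all of them are scattered w.h.p.\ in $t_0=\tO(1)$ rounds.

\emph{Journeys and invitations.} We define these by mutual induction. A \emph{journey} with the empty address is a scattering. Suppose journeys with addresses of length $i<d$ have been defined. Each processor sends $w$ \emph{invitations of level $i$} on independent journeys, addressed to the first $i$ digits of its own name.

Now let $\alpha$ have length $i$ and let $c$ be a digit. A journey with address $\alpha c$ begins with a journey with address $\alpha$. At the processor reached, it picks uniformly one of the level-$i$ invitations received there from $P_{\alpha c}$, and retraces it to its sender.

Let $\varepsilon_i=(2^{i+1}-1)\eta$, so that $\varepsilon_d<1$. We claim that w.h.p.\ over the invitations, a journey from any start with an address $\alpha$ of length $i$ ends at each processor of $P_\alpha$ with probability $e^{\pm\varepsilon_i}/|P_\alpha|$. This holds for $i=0$. Suppose it holds for $i$. A processor in $P_\alpha$ then receives $e^{\pm\varepsilon_i}w/\beta$ invitations from $P_{\alpha c}$ in expectation. As $w/\beta$ is a large multiple of $\log n$, w.h.p.\ it receives $e^{\pm(\varepsilon_i+\eta)}w/\beta$ of them. A journey with address $\alpha c$ therefore picks any fixed level-$i$ invitation from $P_{\alpha c}$ with probability
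\begin{equation}\label{eq:inv}
\frac{e^{\pm\varepsilon_i}}{|P_\alpha|}\cdot\frac{e^{\pm(\varepsilon_i+\eta)}\beta}{w}
=\frac{e^{\pm\varepsilon_{i+1}}}{w\,|P_{\alpha c}|}.
\end{equation}
Each processor sent exactly $w$ such invitations, which proves the claim.

\emph{Running time.} A \emph{batch} is a set of independent journeys such that at most $w$ start at each processor and, for each $\alpha$, at most $w|P_\alpha|$ have an address starting with $\alpha$. The invitations of one level form a batch. By \eqref{eq:inv}, a batch uses each invitation $O(1)$ times in expectation, and $O(\log n)$ times w.h.p. Its initial scattering starts only $w/b=\tO(1)$ tokens at each vertex of a block. So the time $t_i$ for a batch with addresses of length $i$ satisfies
\[
t_i\le t_0+O(\log n)\sum_{j<i}t_j ,
\]
and $t_d=\tO(1)$.

\emph{Pairing.} Scatter the original tokens. Each processor receives $O(b)$ of them in expectation, and at most $w$ w.h.p. The number of processors is a power of two, and a step of Lemma~\ref{lem:pair} is a batch with addresses of length $d$. That lemma completes the proof.
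\end{proof}

\subsection{Building the Expanders}

A \emph{host} is a node that holds at least one of the tokens under consideration.

\begin{lemma}[Dense delivery]\label{lem:dense}
Let $p$ tokens lie on $h$ hosts, where $p=\Omega(h^{1+1/d}/\log n)$. Suppose that these tokens include a family of at least $p/32$ pairs with the following property. For each subfamily $Z$, there is a flow of quality $\tau$ in which one unit starts at the host of each message of $Z$, and one unit ends at the host of each receipt of $Z$.

Then w.h.p.\ at least $p/128$ distinct messages are handed to receipts of their targets in $\tO(\tau)$ rounds. The nodes need to know $\tau$, but not $p$, $h$, or the family.
\end{lemma}

\begin{proof}
We maintain a virtual graph $H$ whose vertices are the tokens. Initially, each host joins its own tokens by a constant-degree expander. Thus, for an absolute constant $c_0>0$, any set $X$ of at most half of a host's tokens has at least $c_0|X|$ edges to the rest of that host's tokens.

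Let $\varepsilon>0$ be a small constant, and let $J=\Theta(\log n)$ be large enough. For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Use Lemma~\ref{lem:exp} to partition $H$ into clusters, with at most $\varepsilon p/J$ edges between clusters. A \emph{piece} is the set of tokens of one host in one cluster.
\item For every power of two $b\le2U$, cut each piece into as many blocks of size $b$ as possible. Run Lemma~\ref{lem:cluster} in every cluster, on copies of the tokens.
\item Color each cluster red or blue, independently and uniformly.
\item Apply Lemma~\ref{lem:flow} with one probe for each red token, letting the capacity of a host be its number of blue tokens. Assign the accepted probes to distinct blue tokens. This gives a matching $M_j$ between red and blue tokens. Add its edges to $H$.
\end{enumerate}
The graph $H$ has maximum degree $O(\log n)$. So Step~1 needs only an inverse polylogarithmic parameter in Lemma~\ref{lem:exp}, and Steps~1--3 take $\tO(1)$ rounds on $H$. A round on $H$ is simulated in $\tO(\tau)$ rounds by retracing the paths of each matching in turn. The total time is $\tO(\tau)$.

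Call an iteration \emph{successful} if at most $p/64$ pairs of the family have their two tokens in different clusters.

\emph{Some iteration is successful.} For the analysis, fix the matchings and consider a particle that starts at a uniformly random token $X_0$. At time $j$, if $X_{j-1}$ is matched in $M_j$, the particle crosses that edge with probability $1/2$. Otherwise it stays. Each position $X_j$ is uniform. Let
\[
\Psi_j=\Ent(X_j\mid X_0)\in[0,\log p],
\]
where $\Ent$ is Shannon entropy.

Let $Y$ be the edge of $M_j$ containing $X_{j-1}$, or $\{X_{j-1}\}$ if there is none. It is a function of $X_{j-1}$ and also of $X_j$. Given $X_0$ and $Y$, the position $X_j$ is uniform on $Y$. Therefore
\[
\Psi_j=\Ent(Y\mid X_0)+\frac{2|M_j|}p,\qquad
\Psi_{j-1}=\Ent(Y\mid X_0)+\Ent(X_{j-1}\mid Y,X_0).
\]
The last term is at most $2|M_j|/p$, so $0\le\Psi_j-\Psi_{j-1}\le1$.

We bound that term in a second way, using the coloring of iteration $j$. At any earlier time $i$, the particle crosses a given edge of $M_i$ with probability $1/p$. At most $\varepsilon p/J$ edges of $M_i$ join different colors. Hence $X_{j-1}$ and $X_0$ differ in color with probability at most $\varepsilon$. Every edge of $M_j$ has one end of each color, so $Y$, $X_0$, and the indicator of this event determine $X_{j-1}$. With $H_2$ the binary entropy function, we obtain
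\begin{equation}\label{eq:gain}
\Psi_j-\Psi_{j-1}\ge\frac{2|M_j|}p-H_2(\varepsilon).
\end{equation}

Suppose iteration $j$ is unsuccessful. Let $Z$ consist of the pairs of the family with a red message and a blue receipt. Then $\E|Z|\ge p/256$. The hypothesis gives a flow of value $|Z|$ from red to blue tokens, so $\E|M_j|\ge p/1280$ by Lemma~\ref{lem:flow}. For small $\varepsilon$, \eqref{eq:gain} shows that the expected increase of $\Psi$ is at least $1/1000$. Thus, whatever happened earlier, $\Psi$ increases by at least $1/2000$ with probability at least $1/2000$. Since $\Psi$ never decreases and is $O(\log n)$, w.h.p.\ not all $J$ iterations are unsuccessful.

\emph{A successful iteration delivers many messages.} Let $b$ be the largest power of two not exceeding $\max\{1,p/(512h)\}$. Then $b\ge p/(1024h)$. So there are at most $1024h$ blocks in total, and the density assumption gives $h=O((b\log n)^d)$.

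Call a piece \emph{small} if it has fewer than $b$ tokens. There are none if $b=1$, so suppose $b>1$. Pieces that contain at most half of their host's tokens have total size at most $2\varepsilon p/c_0\le p/512$, since all expander edges leaving them join different clusters. Each host has at most one other piece, and the small ones among these have total size at most $hb\le p/512$. So small pieces contain at most $p/256$ tokens.

Call a cluster \emph{bad} if more than half of its tokens lie in small pieces. Bad clusters contain at most $p/128$ tokens. A piece that is not small has at least half of its tokens in blocks. So every other cluster has at least a quarter of its tokens in blocks, and Lemma~\ref{lem:cluster} pairs it. At least $p/32-p/64-p/128=p/128$ pairs lie inside such clusters, and pairing hands over at least that many messages.
\end{proof}

The flow hypothesis is always available after a regrouping step.

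\begin{lemma}\label{lem:moved}
Suppose that tokens have moved from their initial nodes for $t$ rounds. Then any family of pairs satisfies the flow hypothesis of Lemma~\ref{lem:dense} with quality $\tau_0+4t$.
\end{lemma}
\begin{proof}
For a subfamily $Z$, concatenate three flows: the reversed paths of its message tokens, the flow of Lemma~\ref{lem:witness} for its messages, and the paths of its receipts.
\end{proof}

\section{Universally Optimal $(k,\ell)$-Routing}\label{sec:complete}

In a complete instance, the smaller side is well connected through the larger side. We state this for $\ell\le k$.

\begin{lemma}\label{lem:collect}
Consider a complete instance. Place $y$ tokens on $T$, at most $k$ on each node, and let $K\subseteq T$ satisfy $|K|\ge y/k$. There is a flow of quality $2\tau_0$ that starts with one unit at each token and ends in $K$.
\end{lemma}
\begin{proof}
List the tokens node by node, and assign sources to them in cyclic order. Tokens on the same node get distinct sources. Each source $s$ is assigned $y_s\le\lceil y/k\rceil\le|K|$ tokens.

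For each token on a node $t$ with assigned source $s$, choose a message of $\cM$ from $s$ to $t$. These messages are distinct. Reversing their flow from Lemma~\ref{lem:witness} moves the tokens to $S$, with $y_s$ units ending at $s$. Next, for each $s$, choose messages from $s$ to $y_s$ distinct nodes of $K$. Their flow moves these units into $K$. Concatenate the two flows.
\end{proof}

The messages in this proof serve only as witnesses. It does not matter whether they are still pending.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We describe a phase for $\ell\le k$. The case $k<\ell$ is obtained by exchanging sources with targets, and messages with receipts, in Steps~1 and~2; all flows used there can be reversed. The algorithm runs both versions.

Let $\tau\ge\tau_0$, and let $p$ be the number of tokens in the phase. The phase has two further parameters, both powers of two, and tries all their values. The relevant threshold $B$ satisfies $k/2<B\le k$. The relevant rate $\rho\le1$ is the smallest with $\rho\ell\ge2p/k+c\log n$, for a large constant $c$, or $\rho=1$ if there is none.
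\begin{enumerate}
\item Move all message tokens to $T$. To do so, apply Lemma~\ref{lem:flow} $O(\log n)$ times to the tokens not yet accepted, giving every target capacity $2U$.
\item Let each target join a set $K$ with probability $\rho$. Call a target \emph{light} if it now holds at most $B$ tokens. Move all tokens of light targets to $K$ in the same way, using quality $2\tau$.
\item Apply Lemma~\ref{lem:dense} with $d=1$ to all tokens.
\end{enumerate}

In Step~1, Lemma~\ref{lem:witness} provides a flow for all tokens not yet accepted. Each application reduces their expected number by a factor $4/5$, so w.h.p.\ all are accepted.

In Step~2, w.h.p.\ $|K|=O(p/k+\log n)$. If $\rho=1$, then $K=T$, and the required flow consists of empty walks. Otherwise $|K|\ge p/k$ w.h.p., and Lemma~\ref{lem:collect} provides a flow for all tokens not yet accepted. Again, w.h.p.\ all are accepted.

Every host now belongs to $K$ or held more than $B$ tokens. Hence
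\[
h\le\ell\le k\qquad\text{and}\qquad h=O(p/k+\log n).
\]
If $p/k\ge\log n$, then $p=\Omega(hk)=\Omega(h^2)$. Otherwise $h=O(\log n)$, and $p\ge h=\Omega(h^2/\log n)$. So the density hypothesis of Lemma~\ref{lem:dense} holds. By Lemma~\ref{lem:moved}, the family of all $p/2$ pairs satisfies the flow hypothesis with a known quality $\tO(\tau)$.

The phase therefore takes $\tO(\tau)$ rounds and w.h.p.\ delivers at least $1/64$ of the pending messages. Lemma~\ref{lem:phases} with $\tau^*=\tau_0$ completes the proof.
\end{proof}

\section{Multi-Message Unicast with Arbitrary Demands}\label{sec:general}

Let $d=\lceil1/\delta\rceil$ and $B=\lceil n^{1/d}\rceil$. Let $G^+$ be $G$ if $\lambda\ge\gamma$, and the overlay otherwise. It is a connected spanning subgraph of $\cN$ whose edges have capacity at least $(\lambda+\gamma)/2$. Consider a phase with
\[
\tau\ge\tau^*:=\tau_0+\lceil2B/(\lambda+\gamma)\rceil
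\]
and $m\ge1$ pending messages.

Let $R=\Theta(\tau\log n)$ be at least $\tau$, at least the diameter of the overlay if there is one, and at least the cluster diameter in Lemma~\ref{lem:mpx} for $r=\tau$. A message is \emph{near} if its endpoints are at distance at most $R$ in $G^+$, and \emph{far} otherwise. Nodes do not know which messages are near.

\subsection{Near Messages}

\begin{lemma}\label{lem:near}
There is an $\tO(\tau)$-round procedure that delivers $\Omega(m)$ messages with constant probability, provided at least $m/2$ pending messages are near.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mpx} to $G^+$ with $r=R$. Regroup the tokens in each cluster tree from the leaves upward. A node counts its own tokens together with those passed up by its children. If there are at least $B$, or if it is the root, it keeps them all. Otherwise it passes them all to its parent.

The decisions depend only on counts, so one convergecast computes them. The tokens then move in disjoint subtrees that carry fewer than $B$ tokens each. With pipelining this takes $O(R\log n+B/(\lambda+\gamma))=\tO(\tau)$ rounds.

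Call a cluster \emph{light} if it has fewer than $B$ tokens in total, and \emph{heavy} otherwise. The root of a light cluster holds all its tokens and pairs them. Apply Lemma~\ref{lem:dense} to the tokens of all heavy clusters together.

A near message has both endpoints in one cluster with probability at least $1/2$. So with probability at least $1/8$, at least $m/8$ pending messages have this property. If $m/16$ of them lie in light clusters, the roots deliver at least that many messages.

Otherwise, the $p\le2m$ tokens of the heavy clusters include at least $m/16\ge p/32$ pairs. A heavy cluster with $x$ tokens has at most $x/B+1\le2x/B$ hosts. Since $h\le n$, we get $p\ge hB/2\ge h^{1+1/d}/2$. By Lemmas~\ref{lem:moved} and~\ref{lem:dense}, w.h.p.\ at least $p/128\ge m/1024$ messages are delivered in $\tO(\tau)$ rounds.
\end{proof}

\subsection{Far Messages}

If $G^+$ is the overlay, every message is near. The same holds if $\gamma=0$, since each single message is $\TQ$-transportable. So assume that $G^+=G$ and $\gamma>0$. A \emph{far token} is a far pending message or its assigned receipt.

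\begin{lemma}\label{lem:upload}
For any set of $y$ far tokens, there is a flow of quality $\tau$ and value at least $y/16$ that starts with at most one unit at each of them and ends with at most $\gamma\tau$ units at each node. Its value is an integer.
\end{lemma}
\begin{proof}
Suppose that at least $y/2$ of the tokens are messages. The case of receipts is symmetric, with all walks reversed.

For the analysis, partition $G$ by Lemma~\ref{lem:mpx} with $r=\tau$, and color the clusters red or blue at random. Let $Z$ contain each of these messages for which the ball of radius $\tau$ around the source lies in a red cluster, and the target lies in a blue cluster. The endpoints of a far message always lie in different clusters. So each message joins $Z$ with probability at least $1/8$, and we may fix an outcome with $|Z|\ge y/16$.

Take the walks that make $Z$ $\tau$-transportable. A walk with only local steps would stay in the red cluster where it starts, but all the walks end in blue clusters. Hence each walk has a global step. Cut each walk just before its first global step. These prefixes form the required flow.
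\end{proof}

\begin{lemma}\label{lem:far}
There is an $\tO(\tau)$-round procedure that w.h.p.\ delivers at least $m/4$ messages, provided at least $m/2$ pending messages are far.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:flow} $O(\log n)$ times to all tokens not yet accepted, each time giving every node a fresh capacity $\gamma\tau$.

While more than $m/4$ far tokens remain, Lemma~\ref{lem:upload} shows that an application accepts at least $m/320$ tokens in expectation. It then accepts at least $m/640$ with constant probability. There are only $2m$ tokens, so this can happen only $O(1)$ times. Thus w.h.p.\ at most $m/4$ far tokens remain at the end, and at least $m/4$ far pairs have both tokens accepted.

Each node has accepted $O(\gamma\tau\log n)$ tokens. Move them into the hypercube of the overlay and apply Lemma~\ref{lem:pair}. Overlay edges have capacity $\gamma$, so each step takes $O(\tau\log n)$ rounds of $\cN$.
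\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A phase runs the procedure of Lemma~\ref{lem:near} and, if $\gamma>0$, that of Lemma~\ref{lem:far}. For $\tau\ge\tau^*$, one of them delivers a constant fraction of the pending messages with constant probability. Lemma~\ref{lem:phases} gives $\tO(\tau^*)=\tO(\TQ+n^\delta/(\lambda+\gamma))$ rounds.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The lower bound is the cut-set argument of network information theory \cite{ACLY00}, applied to the time-expanded hybrid network. In this section $\lambda$ and $\gamma$ have their original values.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider an algorithm that succeeds with probability at least $2/3$ in $t=\OPT$ rounds, and fix $Z\subseteq\cM$. Build a directed acyclic network with vertices $(v,i)$ for $v\in V$ and $0\le i\le t$, and hubs $*_i$ for $1\le i\le t$. For each $1\le i\le t$, it has these arcs:
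\begin{itemize}
\item $(v,i-1)\to(v,i)$, with infinite capacity;
\item $(u,i-1)\to(v,i)$, with capacity $4\lambda$, for both directions of each edge $\{u,v\}\in E$;
\item $(v,i-1)\to *_i$ and $*_i\to(v,i)$, each with capacity $4\gamma$.
\end{itemize}
For each message of $Z$ from $u$ to $v$, add a unit arc from a super-source to $(u,0)$ and a unit arc from $(v,t)$ to a super-sink. We show that every cut has capacity at least $|Z|$.

Let $A$ be the source side of a cut of finite capacity. Let $Z'$ consist of the messages of $Z$ from some $u$ to some $v$ with $(u,0)\in A$ and $(v,t)\notin A$. The unit arcs contribute at least $|Z|-|Z'|$ to the cut. Let $c$ be the capacity of the other arcs leaving $A$. It suffices to prove $c\ge|Z'|$.

Give the messages independent uniform contents. Fix the random bits, and the contents of all messages outside $Z'$, so that the success probability remains at least $2/3$. Associate with $(v,i)$ the state of $v$ after round $i$, and with $*_i$ the list of global transmissions in round $i$. A local arc carries the words sent over its edge in that round. An arc into or out of a hub carries the global words sent or received by its node, with the identifiers of the other parties. Each word, or its absence, can be described together with an identifier by four words. So the data on an arc can be encoded in exactly as many words as its capacity.

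The state of every $(v,0)\notin A$ is fixed, since such a node holds no message of $Z'$. No infinite arc leaves $A$. By induction along the network, the data on the arcs leaving $A$ determine all states outside $A$. They therefore determine the outputs for all messages of $Z'$. These data have at most $2^{Wc}$ values, whereas the contents of $Z'$ are uniform over $2^{W|Z'|}$ values. So
\[
2/3\le2^{W(c-|Z'|)} .
\]
As $c$ is an integer, this gives $c\ge|Z'|$.

By the max-flow min-cut theorem, an integral flow saturates all the unit arcs. Decompose it into $|Z|$ paths and project them to $V$, reading each visit to a hub as a global step. The resulting walks have the required endpoints and at most $t$ steps each. No arc carries more than $|Z|\le U$ paths. Hence each edge of $G$ is used at most $8t\min\{\lambda,U\}$ times, and each node is an endpoint of at most $8t\min\{\gamma,U\}$ global steps. Thus every $Z$ is $8t$-transportable, and $\TQ\le8\,\OPT$.
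\end{proof}

\begin{thebibliography}{MPVX15}
\small
\bibitem[ACLY00]{ACLY00} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. \emph{IEEE Transactions on Information Theory}, 2000.
\bibitem[AHK+20]{AHK20} J. Augustine, K. Hinnenthal, F. Kuhn, C. Scheideler, and P. Schneider. Shortest paths in a hybrid network model. In \emph{SODA}, 2020.
\bibitem[Bat68]{Bat68} K. E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem[CCD+24]{CCD24} S. Chandra, Y.-J. Chang, M. Dory, M. Ghaffari, and D. Leitersdorf. Fast broadcast in highly connected networks. arXiv:2404.12930, 2024.
\bibitem[CHLS24]{CHLS24} Y.-J. Chang, O. Hecht, D. Leitersdorf, and P. Schneider. Universally optimal information dissemination and shortest paths in the HYBRID distributed model. In \emph{PODC}, 2024. arXiv:2311.09548.
\bibitem[CS19]{CS19} Y.-J. Chang and T. Saranurak. Improved distributed expander decomposition and nearly optimal triangle enumeration. In \emph{PODC}, 2019.
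\bibitem[CS20]{CS20} Y.-J. Chang and T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. In \emph{FOCS}, 2020.
\bibitem[EGP26]{EGP26} G. Emdin, R. Guerraoui, and A. Paramonov. On the completion time of broadcast. arXiv:2611.37489, 2026.
\bibitem[Gha15]{Gha15} M. Ghaffari. Distributed broadcast revisited: Towards universal optimality. In \emph{ICALP}, 2015.
\bibitem[GHZ21]{GHZ21} M. Ghaffari, B. Haeupler, and G. Zuzic. Hop-constrained oblivious routing. In \emph{STOC}, 2021.
\bibitem[GKP98]{GKP98} J. A. Garay, S. Kutten, and D. Peleg. A sublinear time distributed algorithm for minimum-weight spanning trees. \emph{SIAM Journal on Computing}, 1998.
\bibitem[GKS17]{GKS17} M. Ghaffari, F. Kuhn, and H.-H. Su. Distributed MST and routing in almost mixing time. In \emph{PODC}, 2017.
\bibitem[GL18]{GL18} M. Ghaffari and J. Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. In \emph{DISC}, 2018.
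\bibitem[HHG25]{HHG25} B. Haeupler, J. H\"ubotter, and M. Ghaffari. A cut-matching game for constant-hop expanders. In \emph{SODA}, 2025.
\bibitem[HHS23]{HHS23} B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast. In \emph{STOC}, 2023.
\bibitem[HRG22]{HRG22} B. Haeupler, H. R\"acke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In \emph{STOC}, 2022.
\bibitem[HWZ20]{HWZ20} B. Haeupler, D. Wajc, and G. Zuzic. Network coding gaps for completion times of multiple unicasts. In \emph{FOCS}, 2020.
\bibitem[HWZ21]{HWZ21} B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. In \emph{STOC}, 2021.
\bibitem[KKOV07]{KKOV07} R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
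\bibitem[KRV09]{KRV09} R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. \emph{Journal of the ACM}, 2009.
\bibitem[KS20]{KS20} F. Kuhn and P. Schneider. Computing shortest paths and diameter in the hybrid network model. In \emph{PODC}, 2020.
\bibitem[KV05]{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem[LMR94]{LMR94} F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 1994.
\bibitem[MPVX15]{MPVX15} G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In \emph{SPAA}, 2015.
\bibitem[MPX13]{MPX13} G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.
\bibitem[She17]{She17} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
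\bibitem[UOB26]{UOB26} Universally optimal CONGEST broadcast. arXiv:2612.30928, 2026.
\bibitem[Val82]{Val82} L. G. Valiant. A scheme for fast parallel communication. \emph{SIAM Journal on Computing}, 1982.
\end{thebibliography}

\end{document}
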